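# Sample-Size-Free Information Bounds for VC Classes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An information-theoretic generalization bound gives the right rate when its dependence term does not grow with the sample size $n$. For a general class of VC dimension $d$, the standard bound on the conditional mutual information (CMI) of the learned classifier is $O(d\log n)$. We remove the dependence on $n$ at all noise levels simultaneously. Every such class has a learner whose CMI is $O(f(d))$ on every supersample and which makes at most $\mathrm{OPT}+f(d)\sqrt{\mathrm{OPT}}$ training mistakes on every sample. Here $\mathrm{OPT}$ is the number of mistakes of the best hypothesis and $f(d)=2^{O(d\log d)}$. The learner interpolates realizable data. If the best risk in the class is $L^*$, its CMI certifies excess risk $O_d(\sqrt{L^*/n}+1/n)$, which is optimal in both $n$ and $L^*$. We obtain a corresponding result for the conditional correlation $V_\alpha$ at every finite $\alpha$. The main tool is a stable procedure for selecting the value of a game whose moves are training examples.

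## 1 Introduction

Information-theoretic bounds explain generalization by how little a learned classifier reveals about its training data. Steinke and Zakynthinou (2020a) measure this through the CMI between the classifier and the selector that picks the training sample from a supersample. Momeni Hamaneh, Mojahedian and Yassaee (2026) use the correlation $V_\alpha$ instead. Their bounds decay as $n^{-1/2}$ provided that $V_\alpha$ stays bounded as $n$ grows.

Both frameworks therefore face the same question: can every learnable class be learned while the dependence term stays bounded? For VC classes, Steinke and Zakynthinou (2020a,b) proved a CMI bound of $O(d\log n)$ and asked whether the logarithm can be removed. To recover optimal rates, the learner must also fit the data to a precision that improves as the noise decreases. We construct such a learner.

**Contributions.**

1. **Bounded CMI at every noise level.** One learner has CMI $2^{O(d\log d)}$ and makes $\mathrm{OPT}+O_d(\sqrt{\mathrm{OPT}})$ mistakes (Theorem 1). The bound concerns the entire output function.
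2. **Bounded $V_\alpha$.** For every finite $\alpha$, the full-vector conditional $V_\alpha$ can also be bounded independently of $n$, with the same order of accuracy (Theorem 2).
3. **Stable minimax selection.** The value of a game in which each player picks $k$ examples can be selected at information cost $O(k)$, whatever the sample size and the number of possible values (Theorem 3).

We do not obtain the linear dependence on $d$ conjectured by Steinke and Zakynthinou.

## 2 Preliminaries and Related Work

### 2.1 Statistical Learning Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty, with VC dimension at most $d$, where $d\ge2$. Fix a well-order $\prec$ on $\mathcal H$. By Sauer's lemma, $\mathcal H$ has at most $(m+1)^d$ patterns on $m$ points.

An example $z=(i,x,y)$ carries an index, so a sample $S$ is a set of at most $n$ examples even when pairs $(x,y)$ repeat. Put
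$$\ell(g,z)=\mathbf 1\{g(x)\ne y\},\qquad \mathrm{err}_S(g)=\sum_{z\in S}\ell(g,z),\qquad \mathrm{OPT}(S)=\min_{h\in\mathcal H}\mathrm{err}_S(h).$$
The sample is *realizable* if $\mathrm{OPT}(S)=0$. For a fixed weight function $\omega$ with values in $[0,1]$, let $\mathrm{err}^\omega_S(g)=\sum_{z\in S}\omega(z)\ell(g,z)$. A *$\theta$-subsample* retains each example independently with probability $\theta$. The letter $C$ denotes absolute constants.

A supersample $\tilde S$ consists of $n$ pairs of examples. A uniform selector $U\in\{0,1\}^n$ picks one example from each pair, and the learner returns a classifier $W$. Our learners have finitely many possible outputs on each input. For fixed $\tilde S$, we study $I(U;W\mid\tilde S)$ and
$$V_\alpha(U;W\mid\tilde S)=\sum_g\big\|P(g\mid U,\tilde S)-P(g\mid\tilde S)\big\|_{\alpha,U}.$$
Statements about population risk assume the usual measurability, which is automatic for countable $\mathcal X$.

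### 2.2 Information-Theoretic Bounds for VC Classes

**Relation to earlier CMI bounds.** The $O(d\log n)$ bound uses the first empirical risk minimizer in a well-order, a device we also use. Haghifam et al. (2021) showed that proper learners cannot in general have bounded CMI together with training error $O(d/n)$ on realizable samples. They also showed that stable compression schemes of size $k$ have CMI $O(k)$. Such schemes can require size $\Omega(d^2)$ (Hanneke and Shaeiri, 2026). Hanneke and Wang (2026) obtained an $O(d)$ bound in the realizable case for the *evaluated* CMI, which observes only the losses on the supersample. They left the CMI of the classifier open.

**Relation to agnostic rates.** Excess risk of order $\sqrt{dL^*/n}+d/n$ is unavoidable (Devroye et al., 1996). Hanneke, Larsen and Zhivotovskiy (2024) showed that proper learners lose a further logarithmic factor, and approached the optimal rate by learning separately on regions of disagreement. Our last stage follows that idea. Our contribution is the information bound.

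**Techniques.** Appendix C.1 adapts the argument behind the compression scheme of Cai et al. (2026). Fixing cell masses, taking a maximal lottery, and increasing the cell entropy all appear in their work. Their scheme has no stability guarantee, and Theorem 3 supplies one. Values between the max-min and the min-max of a matrix have been studied for their computational cost (Dallant et al., 2023). Our soft maximum is a compactly supported variant of the exponential mechanism (McSherry and Talwar, 2007). Appendix D.1 is a chaining argument, in the spirit of Asadi et al. (2018).

### 2.3 Hellinger Stability

Write $\mathsf H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. A *kernel* assigns a finitely supported distribution $P_S$ to each sample $S$.

**Definition 1.** A kernel is *$K$-stable at $S$* if $\sum_{z\in S}\mathsf H^2(P_S,P_{S-z})\le K$. It is *$K$-stable* if this holds at every $S$. A real function $F$ has *sensitivity* $\sigma$ at $S$ if $\sum_{z\in S}(\Delta_zF)^2\le\sigma^2$, where $\Delta_zF=F(S)-F(S-z)$.

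**Lemma 1.** A $K$-stable learner satisfies $I(U;W\mid\tilde S)\le4K$ for every supersample.

## 3 Bounded Dependence for Every VC Class

### 3.1 Conditional mutual information

**Theorem 1.** There is $f=f(d)=2^{O(d\log d)}$ with the following property. For every $\mathcal H$ and $n$, there is an $f$-stable learner that, on every sample $S$, satisfies
$$\mathrm{err}_S(W)\le\mathrm{OPT}(S)+f\sqrt{\mathrm{OPT}(S)}\qquad\text{with probability one.}$$
In particular, $I(U;W\mid\tilde S)\le4f$ for every supersample, realizable or not.

**Corollary 1 (Rate form).** Let $S\sim\mu^{\otimes n}$, let $L_\mu$ denote population risk, and put $L^*=\inf_{h\in\mathcal H}L_\mu(h)$. The training guarantee and the CMI bound imply
$$\mathbb E L_\mu(W)\le L^*+C\Big(f\sqrt{L^*/n}+f^2/n\Big).$$

*Proof.* By Jensen's inequality, the expected training error rate $p$ is at most $L^*+f\sqrt{L^*/n}$. Hellström and Durisi (2022) show that $\mathrm{kl}(p\,\|\,q)\le\mathrm{CMI}/n$ for $q=(p+\mathbb EL_\mu(W))/2$. Since $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$ for $q\ge p$, we get $\mathbb EL_\mu(W)\le p+C\sqrt{pf/n}+Cf/n$. Substitute the bound on $p$. ∎

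Classes of infinite VC dimension are not learnable, so the existence of such a learner characterizes finite VC dimension.

### 3.2 The conditional $V_\alpha$ correlation

**Theorem 2.** For every $\mathcal H$, $n$ and $1\le\alpha<\infty$, there is a learner such that, for all supersamples and samples,
$$V_\alpha(U;W\mid\tilde S)\le1+e^{4\alpha f},\qquad \mathbb E\,\mathrm{err}_S(W)\le\mathrm{OPT}(S)+C\alpha^3f\sqrt{\mathrm{OPT}(S)+1}.$$

Thus the boundedness condition of Momeni Hamaneh et al. (2026) can be met for every VC class in their conditional bound, without projecting the output to predictions or losses. Both theorems are proved in Appendix D, from the results of the next two sections.

## 4 Stable Selection of a Minimax Value

A maximizer picks a set $N$ of at most $k$ examples, and a minimizer picks such a set $N'$. The outcome $\tau(N,N')$ lies in a totally ordered set. The function $\tau$ is arbitrary but does not depend on $S$.

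**Definition 2.** Fix $\theta,\beta>0$. The maximizer *secures $a$* on $S$ if there are a set $D\subseteq S$ with $|D|\le k/\theta$ and a randomized rule that picks $N$ from a $\theta$-subsample, such that the following holds. For an independent $\theta$-subsample $B$, with probability at least $1-\beta^3$,
$$\tau(N,N')\succeq a\quad\text{for all }N'\subseteq(S\setminus D)\cup B\text{ with }|N'|\le k.$$
The minimizer *secures $b$* in the symmetric sense.

**Theorem 3.** There is an absolute constant $C_0$ such that, if $\beta\le10^{-11}$ and $\theta\le(\beta/100k)^{C_0}$, there is a $26k$-stable kernel returning a pair $(N,N')$ with the following property. Whenever the players secure $a$ and $b$ on $S$, we have $a\preceq\tau(N,N')\preceq b$ with probability at least $1-\beta$.

*Proof sketch.* The players build their sets from ever sparser subsamples and pay a small price for acting early. A large family of nearly optimal moves contains a sunflower. Playing its core now and a petal later is then better. Hence few moves are nearly optimal, and one of them can be chosen stably. The full proof is in Appendix B.

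## 5 From Games to Classifiers

**Theorem 4 (Realizable samples).** For some $K=2^{O(d\log d)}$, there is a $K$-stable kernel that, on every realizable sample, returns with probability at least $1/2$ a classifier making at most $K$ mistakes.

*Proof sketch.* We maintain a partition of $\mathcal H$ and a mixture of hypotheses with small loss. Theorem 3 selects, in each cell, a quantile of a mixture that is as early in $\prec$ as the data allow. Either these quantile hypotheses have an accurate weighted vote, or a few examples refine the partition and increase its entropy. Sauer's lemma limits the number of refinements.

**Theorem 5 (Bounded-factor approximation).** For some $K_1=2^{O(d\log d)}$ and every weight function $\omega$, there is a $K_1$-stable kernel whose output always satisfies
$$\mathrm{err}^\omega_S(g)\le K_1\Big(\min_{h\in\mathcal H}\mathrm{err}^\omega_S(h)+1\Big).$$

Both are proved in Appendix C. To reduce the leading factor to one, we apply Theorem 5, decide which mistakes of its output are worth correcting, and enclose these in a small region by a second application. We then learn on that region by chaining.

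## 6 Conclusion and Limitations

Every VC class can be learned with CMI and conditional $V_\alpha$ bounded independently of the sample size, while retaining the optimal dependence on sample size and noise.

**Limitations.** The CMI bound is exponential in $d\log d$, and the $V_\alpha$ bound is doubly exponential. We do not settle whether CMI $O(d)$, or even polynomial in $d$, is possible in Theorem 1. The learner is necessarily improper, and it is not computationally efficient.

## Appendix A. Proofs for Section 2: Tools for Hellinger Stability

We use the following standard facts. The distance $\mathsf H$ is a metric and decreases under post-processing. Its square is jointly convex and at most $2\,\mathrm{TV}$. For every event $E$,
$$P(E)\le2Q(E)+2\mathsf H^2(P,Q).\tag{1}$$

### A.1 Proof of Lemma 1

Suppose a bit of mean $\theta\le1/2$ chooses between output laws $P$ and $Q$. Bounding KL by $\chi^2$ shows that its mutual information with the output is at most
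$$\theta(1-\theta)\sum_o\frac{(P(o)-Q(o))^2}{\theta P(o)+(1-\theta)Q(o)}\le2(1-\theta)\mathsf H^2(P,Q).\tag{2}$$
Fix the supersample. Independence gives $I(U;W)\le\sum_iI(U_i;W\mid U_{-i})$. Apply (2) with $\theta=1/2$, and then the triangle inequality through the sample with its $i$th example deleted. The sum is at most $4K$. ∎

### A.2 Operations that preserve stability

Write $[t]=\min(1,\max(0,t))$. For $B\ge1$, the *$B$-filter* keeps a classifier $g$ with probability $\cos^2\big(\frac\pi2[\mathrm{err}^\omega_S(g)/B-1]\big)$ and otherwise returns $\bot$. It always keeps $g$ if its error is at most $B$, and never does if its error is at least $2B$.

**Lemma 2.**

(a) Suppose step $s$ of an adaptive procedure is $K_s$-stable at $S$ for every fixed history that has positive probability on $S$. Then the transcript is $(\sum_s\sqrt{K_s})^2$-stable at $S$.

(b) For each $g$, the $B$-filter is $8$-stable.

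(c) If a kernel is $K$-stable at $S$ and avoids $\bot$ there with probability at least $c$, then conditioning on avoiding $\bot$ gives a kernel that is $4K/c$-stable at $S$.

(d) Running a $K$-stable kernel on an independent subsample, with fixed inclusion probabilities, is $K$-stable.

*Proof.* (a) Replace the steps by their versions on $S-z$, one at a time, starting from the last. Consecutive hybrids are at distance $(\mathbb E\mathsf H_s^2)^{1/2}$. Here $\mathsf H_s$ compares the two versions of step $s$, and the expectation is over histories on $S$. Sum over $s$ and apply Minkowski's inequality in $z$. The same proof applies to any family of modified procedures indexed by $z$.

(b) The Hellinger distance is at most the change in the angle. The angle changes only if $\mathrm{err}^\omega_S(g)\le2B+1$. Hence the sum of squares is at most $(\pi/2)^2(2B+1)/B^2\le8$.

(c) Apply $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ to the vectors of square-root probabilities. When $v=0$, the conditioned kernel may be defined arbitrarily.

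(d) Use joint convexity. ∎

**Lemma 3.** Let $R$ be an independent subsample of $S$.

(a) If all inclusion probabilities are at most $\theta\le1/2$, and $X(R)$ lies in an interval of length $2$, then $\sum_z(\mathbb EX(R)-\mathbb EX(R-z))^2\le2\theta$.

(b) Suppose $R$ is a $\theta$-subsample with $\theta\le1/4$, and $O$ is a randomized function of $R$ with at most $N$ values. Then $\sum_z\mathsf H^2(P_O,P_{O\mid z\notin R})\le C\ln N/\ln(1/\theta)$.

*Proof.* (a) If $\theta_z$ is the inclusion probability, the difference equals $\mathrm{Cov}(X,\mathbf 1_{z\in R})/(1-\theta_z)$. Apply Bessel's inequality.

(b) Let $q_z(o)=\Pr(z\in R\mid O=o)$. The likelihood ratio of the two laws is $(1-q_z)/(1-\theta)$. Thus the $z$th term is at most $\mathbb E(q_z-\theta)^2/(1-\theta)^2$. Now use $\mathrm{kl}(q\|\theta)\ge(q-\theta)^2\ln\frac{1-\theta}\theta$ (Ordentlich and Weinberger, 2005), together with $\sum_z\mathbb E\,\mathrm{kl}(q_z\|\theta)\le I(O;R)\le\ln N$. ∎

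### A.3 A soft maximum

Fix a window $w>0$ and an exponent $q\ge4$, and put $\kappa(y)=(1+y/w)_+^q$. The *soft maximum* of finitely many scores $v_j$ is the solution $x$ of $\sum_j\kappa(v_j-x)=1$. *Soft selection* picks $j$ with probability $\kappa(v_j-x)$. The definition gives the following properties.

- We have $\max v\le x\le\max v+w$, and the selected score is at least $\max v-w$.
- The value $x$ is monotone in the scores and in the index set, and commutes with adding a constant.
- Removing indices can only increase the probabilities of the remaining ones.

**Lemma 4.** Suppose that at $S$ at most $e^{q/2}$ scores are within $2w$ of the maximum. Suppose each score has sensitivity $\sigma$ and changes by at most $w/(100q)$ under each deletion. Then $x$ has sensitivity $2\sigma$, and soft selection is $(3q\sigma/w)^2$-stable at $S$.

*Proof.* Let $J$ index the scores within $2w$ of the maximum. All others have probability zero both before and after a deletion. For $j\in J$, put $b_j=(1+(v_j-x)/w)_+$. Then $\|b\|_q=1$, and a deletion changes $b_j$ by at most $\zeta=1/(50q)$.

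Subtracting the two defining equations gives $\sum_{j\in J}c_j(\Delta_zv_j-\Delta_zx)=0$, with secant slopes
$$\tfrac qw(b_j-\zeta)_+^{q-1}\le c_j\le\tfrac qw(b_j+\zeta)^{q-1}.$$
We have $\|b\|_{q-1}\ge1$ and $\|\mathbf 1_J\|_{q-1}\le e$. So the sums of the upper and lower bounds have ratio at most $\big(\frac{1+e\zeta}{1-e\zeta}\big)^q\le2$. Hence $|\Delta_zx|\le2\sum_j\pi_j|\Delta_zv_j|$, where the probability weights $\pi_j\propto(b_j+\zeta)^{q-1}$ do not depend on $z$. Minkowski's inequality proves the first claim.

The square-root probability $b_j^{q/2}$ changes by at most $\frac q{2w}(b_j+\zeta)^{q/2-1}|\Delta_zv_j-\Delta_zx|$. By Hölder's inequality,
$$\sum_{j\in J}(b_j+\zeta)^{q-2}\le|J|^{2/q}\|b+\zeta\|_q^{q-2}\le3.$$
Summing squares over $j$ and $z$ gives at most $\frac{27}4(q\sigma/w)^2$. ∎

## Appendix B. Proof for Section 4: Stable Minimax Selection

### B.1 A game with delays

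The players alternate through stages $s=0,\dots,L-1$, with the maximizer first. A position is a pair $p=(N,N')$, initially empty. At stage $s$ a fresh $\theta_s$-subsample $R$ is drawn, where $\theta_0=\theta_1=\theta$ and $\theta_{s+1}=\theta_s^2$ for $s\ge1$. The mover adds to its set a possibly empty set $M\subseteq R$ of new examples, keeping the size at most $k$. Put
$$\nu_s=2^{-s}/100,\quad\eta_s=\beta\nu_s^2,\quad\delta_s=(100k)^{-s-1},\quad\xi_s=k\delta_s\le\nu_s,$$
$$w_s=\delta_s/8,\qquad b_s=\lceil\theta_{s+2}^{-2k}\rceil,\qquad q_s=2\ln\big((k+1)!\,b_s^{2k}\big).$$
We have $\theta_s\le\theta^{(s+1)/2}$ and $q_s=O(k^2\ln(1/\theta_s))$. So for $C_0$ large,
$$C,\ k,\ q_s,\ 1/\delta_{s+2},\ 1/\eta_{s+2}\ \le\ \theta_s^{-1/100}\quad\text{for all }s.\tag{3}$$
Choose $L\ge2$ with $b_{L-2}>n$.

Let $\mathcal E_sX$ be the expectile of $X$ (Newey and Powell, 1987), defined as the solution $e$ of $\mathbb E(e-X)_+=\eta_s\mathbb E(X-e)_+$. It is monotone and commutes with adding constants. For variables in an interval of length $2$, the defining equation gives three further properties.

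- (E1) $|\mathcal E_sX-\mathcal E_sX'|\le\mathbb E|X-X'|/\eta_s$.
- (E2) The expectile of a mixture lies between the extreme expectiles of its components.
- (E3) $\Pr(X<\mathcal E_sX-\nu_s)\le2\eta_s/\nu_s=2\beta\nu_s$.

We describe the maximizer's values and strategy. The minimizer has its own, defined by reversing the order of outcomes and exchanging the roles.

A *target* is a payoff $u=\mathbf 1\{\tau\succ t\}+r\mathbf 1\{\tau=t\}$ with $r\in[0,1]$, or one of the constants $0$ and $1$. Targets are totally ordered pointwise. On the finitely many positions reachable from a given position, they trace a continuous path from $0$ to $1$.

Define $\varphi_L(p,u)=u(p)$ and $\varphi_s(p,u)=\mathcal E_s\,x(R)$, where $x(R)$ is as follows. Write $v_M=\varphi_{s+1}(p+M,u)$. At the maximizer's stages, $x(R)$ is the soft maximum of $v_M-\delta_s|M|$ over legal $M\subseteq R$. At the other stages it is minus the soft maximum of $-v_M-\delta_s|M|$. The parameters are $(w_s,q_s)$.

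In either case $x(R)$ is within $\xi_s$ of the true maximum or minimum of $v_M$. So all values lie in $[-0.02,1.02]$. They are monotone and continuous in $u$, at most $0.02$ at $u=0$, and at least $0.98$ at $u=1$. These definitions do not require the examples in $p$ to belong to $S$.

### B.2 Few moves are nearly optimal

A *sunflower* is a family of sets whose pairwise intersections all equal one set $M_0$, the core. The differences $M_i\setminus M_0$ are its petals. Any family of more than $j!\,r^j$ sets of size $j$ contains a sunflower with $r$ members (Erdős and Rado, 1960).

Say that scores $(v_M)$ at stage $s$ have the *core property* if
$$v_{M_0}\ge\min_iv_{M_i}-\delta_s/2$$
for every sunflower of $b_s^2$ distinct legal moves $M_i\subseteq S$ of equal size. In that case, for every $R$, at most $e^{q_s/2}$ moves $M\subseteq R$ have $v_M-\delta_s|M|$ within $2w_s$ of its maximum. Otherwise these moves contain such a sunflower. Its core is smaller than its members, so its penalized score exceeds the maximum by at least $\delta_s/2-2w_s>0$, a contradiction.

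**Lemma 5.** For every position and target, $(v_M)$ has the core property at the maximizer's stages, and $(-v_M)$ has it at the other stages.

*Proof.* For $s\ge L-2$ no such sunflower exists. Otherwise consider a stage of the maximizer. The other case follows by reversing all inequalities.

*Step 1: playing a petal later.* Fix a reply $M'$ at stage $s+1$ and a set $I$ of $b_s$ indices. Let $X(R)$ and $X_i(R)$ be the true maxima of $\varphi_{s+3}$ available at stage $s+2$ after $(M_0,M')$ and $(M_i,M')$, respectively. Write $A_i=M_i\setminus M_0$. The petal can be added to any later move, so $X(R\cup A_i)\ge X_i(R)$.

For uniform $i\in I$, the law of $R\cup A_i$ has density
$$b_s^{-1}\sum_{i\in I}\mathbf 1\{A_i\subseteq R\}\,\theta_{s+2}^{-|A_i|}$$
with respect to the law of $R$. The petals are disjoint, so this density has variance at most $(b_s\theta_{s+2}^k)^{-1}\le\theta_s$. The two laws are therefore within $\sqrt{\theta_s}$ in total variation. By (E1), (E2) and (3),
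$$\varphi_{s+2}(p+M_0+M',u)\ge\min_{i\in I}\varphi_{s+2}(p+M_i+M',u)-3\xi_{s+1}.$$
As $I$ was arbitrary, the corresponding inequality for an individual $i$ fails for fewer than $b_s$ indices.

*Step 2: the intervening reply.* Let $Y(R)$ and $Y_i(R)$ be the true minima at stage $s+1$ after $M_0$ and $M_i$. Apply Step 1 to the reply attaining $Y(R)$. For each $R$, we get $Y(R)\ge Y_i(R)-3\xi_{s+1}$ for all but $b_s$ of the $b_s^2$ indices. So for some fixed $i$ this fails with probability at most $1/b_s$. By (E1) and (3), $v_{M_0}\ge v_{M_i}-6\xi_{s+1}$. Finally, $6\xi_{s+1}=0.06\,\delta_s$. ∎

### B.3 The values have small sensitivity

Let $\sigma_s$ be the supremum of the sensitivities of $\varphi_s(p,u)$ over samples, positions and targets. Then $\sigma_L=0$. We show by backward induction that
$$\sigma_s\le\theta_s^{1/3}\quad(s\ge1),\qquad\sigma_0\le\theta^{1/4}.\tag{4}$$
Use a superscript for the sample from which the values are computed, and split
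$$x^S(R)-x^{S-z}(R-z)=\big(x^S(R)-x^S(R-z)\big)+\big(x^S(R-z)-x^{S-z}(R-z)\big).$$
The first term has a fixed sign, because $x^S$ is monotone in $R$. By Lemma 3(a), its expected absolute value has $\ell_2$ norm in $z$ at most $2\sqrt{\theta_s}$.

The expected absolute value of the second term is at most $2\mathbb E|x^S(R)-x^{S-z}(R)|$. Lemma 4 applies to this difference, by Lemma 5, (3) and the induction hypothesis. So its $\ell_2$ norm is at most $4\sigma_{s+1}$. Now (E1) gives $\sigma_s\le(2\sqrt{\theta_s}+4\sigma_{s+1})/\eta_s$, and (4) follows from (3).

### B.4 The kernel and its stability

Put $y_0=0.9$ and $y_{s+1}=y_s-9\nu_s$, so that $y_s\ge0.72$. At its stage $s$ in position $p$, the maximizer sets $y=y_s-5\nu_s$ and computes
$$c_M=\sup_u\min\{\varphi_{s+1}(p+M,u)-y,\ \ y-\varphi_s(p,u)\}.$$
It draws $R$ and applies soft selection, with parameters $(w_s,q_s)$, to $c_M-\delta_s|M|$ over legal $M\subseteq R$. The minimizer does the same with its own values. The kernel returns the final position.

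By continuity, the two expressions in the minimum agree at some target $u_M$, and this target attains the supremum. After a deletion, monotonicity places the new $c_M$ between the new values of the two expressions at $u_M$. So $c_M$ has sensitivity $\sigma_s+\sigma_{s+1}\le2\theta_s^{1/4}$.

The scores $c_M$ also have the core property. Given a sunflower, put $c=\min_ic_{M_i}$ and let $u$ be the largest $u_{M_i}$. Then $\varphi_s(p,u)\le y-c$, and $\varphi_{s+1}(p+M_i,u)\ge y+c$ for all $i$. Lemma 5 gives $c_{M_0}\ge c-\delta_s/2$.

Let $Q^z$ be the process that draws its subsamples from $S$ but computes its scores from $S-z$. Lemmas 4 and 2(a), with (3), give
$$\sum_z\mathsf H^2(P_S,Q^z)\le\Big(\sum_s\theta_s^{1/8}\Big)^2\le1.$$
Removing the moves that contain $z$ only increases the probabilities of the other moves. So $Q^z$ and $P_{S-z}$ can be coupled to make the same moves until $Q^z$ picks $z$. At most $2k$ examples are picked, so (1) gives
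$$\sum_z\mathsf H^2(Q^z,P_{S-z})\le2\sum_zQ^z(z\text{ is picked})\le2(4k+2).$$
By the triangle inequality, the kernel is $(16k+10)$-stable, and $16k+10\le26k$.

### B.5 Correctness

Suppose the maximizer secures $a$, and let $u^*=\mathbf 1\{\tau\succeq a\}$. We first show that $\varphi_0(\varnothing,u^*)\ge y_0$.

Consider using the securing rule at the first opportunity and passing afterwards. On the event in Definition 2, the outcome is at least $a$ as long as the opponent's later moves avoid $D$. At a stage $s\ge2$, the subsample meets $D$ with probability at most $k\theta_s/\theta\le k\sqrt{\theta_s}$. By (E1) and (3), each such stage lowers the value by at most $2\nu_s$. Hence $\varphi_2\ge0.99$ on that event. Two more uses of (E1) give
$$\varphi_0(\varnothing,u^*)\ge0.99-\xi_0-\xi_1-2\beta^3/(\eta_0\eta_1)\ge0.9.$$
This computation is the same for the player who moves second.

Now suppose $\varphi_s(p,u^*)\ge y_s$ during actual play. We show that $\varphi_{s+1}(p+M,u^*)\ge y_{s+1}$, except with probability $2\beta\nu_s$. At an opponent's stage, (E3) shows that every available move leaves value at least $y_s-2\nu_s$.

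At the maximizer's stage, choose a target $u'$ with $\varphi_s(p,u')=y$. By (E3), some available move has value at least $y-2\nu_s$ for $u'$, so its score is at least $-2\nu_s$. The selected move therefore has $c_M\ge-4\nu_s$. Thus
$$\varphi_s(p,u_M)\le y+4\nu_s<y_s\le\varphi_s(p,u^*),$$
which forces $u_M\le u^*$. It follows that $\varphi_{s+1}(p+M,u^*)\ge y-4\nu_s=y_{s+1}$.

At the end $u^*(N,N')>0$, so $\tau(N,N')\succeq a$. The minimizer's guarantee is symmetric. The total failure probability is at most $4\beta\sum_s\nu_s<\beta$. This proves Theorem 3. ∎

## Appendix C. Proofs for Section 5: From Games to Classifiers

### C.1 Proof of Theorem 4

**Parameters.** With sufficiently large absolute constants, put
$$m=\lceil Cd\ln d\rceil,\quad\Lambda=1000m,\quad k_0=m^7,\quad V=(mk_0+1)^d,\quad\varepsilon=\frac1{1000V\Lambda},$$
$$\beta=\frac1{10^{11}mV},\qquad k=\lceil(\Lambda/\varepsilon\beta)^C\rceil,\qquad K=\lceil k(100k/\beta)^{C_0}\rceil.$$
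Then $\ln V<m/100$ and $K=2^{O(d\log d)}$.

A *mixture* $\rho$ is a finitely supported distribution on $\mathcal H$, and $\ell(\rho,z)$ is its mean loss. Let $\mathcal L_S=\{\lambda\in[0,1/K]^S:\sum_z\lambda_z\le1\}$, and define
$$\ell(\rho,\lambda)=\sum_z\lambda_z\ell(\rho,z),\qquad e(\rho)=\max_{\lambda\in\mathcal L_S}\ell(\rho,\lambda),\qquad\ell_j(\rho,N)=\frac1j\sum_{z\in N}\ell(\rho,z).$$
If $e(\rho)<1/2$, the majority vote of $\rho$ makes fewer than $K$ mistakes. We use the minimax theorem for convex-concave functions that are continuous in a variable ranging over a compact convex set (Fan, 1953).

**Lemma 6.** Let $2\le j\le K$, let $R$ be a $(j/K)$-subsample, and put $\zeta_j=C\sqrt{d\ln j/j}$.

(i) For every $\lambda\in\mathcal L_S$, one can pick $N\subseteq R$ with $|N|\le j$ and $\mathbb E\sup_\rho(\ell(\rho,\lambda)-\ell_j(\rho,N))_+\le\zeta_j$.

(ii) For every $\rho$, there is $D\subseteq S$ with $|D|\le K$ and $\mathbb E\max_N(\ell_j(\rho,N)-e(\rho))_+\le\zeta_j$. The maximum is over $N\subseteq(S\setminus D)\cup R$ with $|N|\le j$.

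*Proof.* (i) Thin $R$ to a set $N_0$ containing each $z$ independently with probability $j\lambda_z$. By symmetrization and Sauer's lemma, the expected uniform deviation is at most
$$\tfrac2j\,\mathbb E\sqrt{2|N_0|\ln\big(2(|N_0|+1)^d\big)}\le C\sqrt{d\ln j/j}.$$
Truncating $N_0$ to $j$ examples costs at most $\mathbb E(|N_0|-j)_+/j\le j^{-1/2}$.

(ii) Let $t$ be the $(K+1)$st largest loss, or $0$ if there is none, and put $D=\{z:\ell(\rho,z)>t\}$. Then $e(\rho)=t+\frac1K\sum_{z\in D}(\ell(\rho,z)-t)$. Every admissible $N$ has $\ell_j(\rho,N)\le t+\frac1j\sum_{z\in D\cap R}(\ell(\rho,z)-t)$. The right side has mean $e(\rho)$ and variance at most $1/j$. ∎

**The state.** We run at most $m$ rounds. After $r$ rounds, we hold at most $rk_0$ examples. Their loss patterns partition $\mathcal H$ into at most $V$ *cells*. We also hold a distribution $\pi$ on the cells. Let $\mathcal P$ be the set of mixtures with cell masses $\pi$, and let $e(\pi)=\min_{\rho\in\mathcal P}e(\rho)$. The invariant is
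$$e(\pi)\le4r/\Lambda,\qquad\mathrm{Ent}(\pi)\ge r/100,\tag{5}$$
where $\mathrm{Ent}$ is Shannon entropy. On a realizable sample, (5) holds at $r=0$.

For $\rho,\rho'\in\mathcal P$, draw a cell $c\sim\pi$ and independent $h\sim\rho(\cdot\mid c)$, $h'\sim\rho'(\cdot\mid c)$. Define
$$A(\rho,\rho')=\Pr(h'\prec h)-\Pr(h\prec h'),\qquad\mathrm{Reg}(\rho)=\Lambda e(\rho)+\sup_{\rho'\in\mathcal P}\{A(\rho,\rho')-\Lambda e(\rho')\}.$$
The function $\mathrm{Reg}$ is convex. In the supremum, $\rho'$ may be restricted to the first hypothesis of each pair (cell, loss pattern on $S$). These mixtures form a compact convex set of finite dimension. On this set the game is antisymmetric, so some $\rho$ has $\mathrm{Reg}(\rho)\le0$.

**Step 1: selecting quantiles.** Start with $\mathcal C=\mathcal P$ and $y=0$, and process the cells of positive mass in turn. We maintain that some $\rho\in\mathcal C$ has $\mathrm{Reg}(\rho)\le y$. For the current cell $c$, put $\mathcal C^t=\{\rho\in\mathcal C:\rho(h\preceq t\mid c)\ge0.1\}$. Let $\tau(N,N')$ be the first $t\in\mathcal H$ for which some $\rho\in\mathcal C^t$ satisfies
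$$\Lambda\ell_k(\rho,N)+\sup_{\rho'\in\mathcal P}\{A(\rho,\rho')-\Lambda\ell_k(\rho',N')\}\le y+\varepsilon.\tag{6}$$
Set $\tau=\infty$ if there is none. This function depends only on earlier outputs. Apply Theorem 3 with $\theta=k/K$, and call the resulting value $t_c$.

Let $t^+$ and $t^-$ be the first $t$ for which $\mathcal C^t$ contains a mixture with $\mathrm{Reg}\le y$ and $\mathrm{Reg}\le y+2\varepsilon$, respectively.

The minimizer secures $t^+$. Take $\rho\in\mathcal C^{t^+}$ with $\mathrm{Reg}(\rho)\le y$. By minimax, some $\lambda'\in\mathcal L_S$ satisfies
$$\sup_{\rho'}\{A(\rho,\rho')-\Lambda\ell(\rho',\lambda')\}\le y-\Lambda e(\rho).\tag{7}$$
Choose $N'$ by Lemma 6(i) for $\lambda'$, and $D$ by Lemma 6(ii) for $\rho$. The two deviations sum to less than $\varepsilon/\Lambda$, except with probability $2\Lambda\zeta_k/\varepsilon\le\beta^3$. In that case (6) holds for every admissible $N$.

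The maximizer secures $t^-$. Every $\rho$ in the convex set $\bigcup_{t\prec t^-}\mathcal C^t$ has $\mathrm{Reg}(\rho)>y+2\varepsilon$. If this set is empty there is nothing to prove. Otherwise, minimax gives a single pair $(\lambda,\rho')$ with
$$\Lambda\ell(\rho,\lambda)+A(\rho,\rho')-\Lambda e(\rho')\ge y+2\varepsilon$$
for all these $\rho$. Choose $N$ by Lemma 6(i) for $\lambda$, and $D$ by Lemma 6(ii) for $\rho'$. With the same probability, (6) fails for all these $\rho$ and every admissible $N'$.

So $t^-\preceq t_c\preceq t^+$ with probability at least $1-\beta$. In that case some $\rho_1\in\mathcal C^{t_c}$ has $\mathrm{Reg}(\rho_1)\le y+2\varepsilon$. Also, any $\rho_0\in\mathcal C$ with $\mathrm{Reg}(\rho_0)\le y$ has $\rho_0(h\prec t_c\mid c)<0.1$. Either $\rho_1$ or a convex combination of the two satisfies
$$\rho(h\prec t_c\mid c)\le0.1\le\rho(h\preceq t_c\mid c).\tag{8}$$
Add (8) to the constraints defining $\mathcal C$, and increase $y$ by $2\varepsilon$.

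After the last cell, some $\rho$ satisfies (8) in every cell of positive mass and has $\mathrm{Reg}(\rho)\le y\le0.01$. Since $A\ge-1$, it also has $e(\rho)\le e(\pi)+2/\Lambda\le0.004$. We fix this $\rho$ for the analysis. The algorithm does not output it.

**Step 2: refining the cells.** Put $\mathrm{low}(\rho')=\sum_c\pi(c)\rho'(h\prec t_c\mid c)$. Draw a $(k_0/K)$-subsample. Among its subsets $N'$ of size at most $k_0$, take the one minimizing
$$Q(N')=\sup_{\rho'\in\mathcal P}\{1.8\,\mathrm{low}(\rho')-\Lambda\ell_{k_0}(\rho',N')\},$$
breaking ties by a fixed order. Refine the cells by $N'$. Deleting an unselected example does not change the choice, so this step is $2k_0$-stable.

By (8), $A(\rho,\rho')\ge1.8\,\mathrm{low}(\rho')-1$. Combine this with (7), for the present $\rho$, and with Lemma 6. Except with probability $200\Lambda\zeta_{k_0}\le1/(10m)$,
$$Q(N')\le1.02-\Lambda e(\rho),\qquad\Lambda\ell_{k_0}(\rho,N')\le\Lambda e(\rho)+0.01.\tag{9}$$
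Call a new cell inside $c$ *early* if it contains a hypothesis preceding $t_c$. Let $g_c$ be the conditional $\rho$-mass of the early cells in $c$. Moving the mass of each early cell to such a hypothesis preserves the losses on $N'$. So (9) gives $\mathbb E_\pi g_c\le1.03/1.8<0.58$.

There are two cases.

*Terminal case: $\rho$ gives the hypotheses $t_c$ total mass at least $1/40$.* Conditioning on them yields a mixture with $e\le0.16$.

*Otherwise.* Put $a_c=\rho(h\prec t_c\mid c)\le\min(0.1,g_c)$. By (8), $\mathbb E_\pi a_c\ge0.075$. Thus
$$\mathbb E_\pi\min(g_c,1-g_c)\ge\mathbb E_\pi a_c(1-g_c)\ge0.075-0.058=0.017.$$
The binary entropy of $g$ is at least $2\ln2\cdot\min(g,1-g)$. So the masses that $\rho$ gives the new cells have entropy at least $\mathrm{Ent}(\pi)+0.02$.

**Step 3: selecting new masses.** The candidates are the distributions $\pi'$ on the new cells with denominator $\lceil V/\varepsilon\rceil$ and entropy at least $(r+1)/100$. In the nonterminal case, round the cell masses of $\rho$. This moves them by at most $\varepsilon$ in total variation and loses less than $0.01$ of entropy. It gives a candidate with $e(\pi')\le e(\pi)+3/\Lambda$. Soft selection with scores $-e(\pi')$ and window $1/\Lambda$ then restores (5).

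By minimax, $e(\pi')=\max_\lambda\min_\rho\ell(\rho,\lambda)$. Deleting $z$ changes it by at most the weight $\lambda_z$ of an optimal $\lambda$. So its sensitivity is at most $K^{-1/2}$. Take $q$ to be $4$ plus twice the logarithm of the number of candidates. Lemma 4 shows that this step is $1$-stable.

**The output.** We stop early if some $t_c=\infty$ or there is no candidate. We then apply soft selection, with scores $-e(\cdot)$ and window $0.01$, to the mixtures of all selected hypotheses $t_c$ with denominator $100mV$. We return the majority vote, or a fixed classifier if no hypothesis was selected. This step is also $1$-stable.

While (5) holds, a round fails with probability at most $V\beta+1/(10m)$. Since $\ln V<m/100$, the invariant cannot hold after $m$ rounds. So on a realizable sample, with probability at least $1/2$, some round is terminal. The final mixture then has $e\le0.18$, and its vote makes fewer than $K$ mistakes.

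On every sample there are at most $m(V+2)+1$ steps, each $26k$-stable. By Lemma 2(a), the kernel is $K$-stable. ∎

### C.2 Proof of Theorem 5

Let $P$ be the kernel of Theorem 4 followed by the unweighted $K$-filter. It is $K'$-stable with $K'=O(K)$. It returns $\bot$ or a classifier with at most $2K$ mistakes. On realizable inputs it avoids $\bot$ with probability at least $1/2$.

Put $o=\min_h\mathrm{err}_S^\omega(h)$. Let $R_j$ retain each $z$ with probability $2^{-j}\omega(z)$, and let $a_j=\Pr(R_j\text{ is realizable})$. For $j=1,2,\dots$, stop with probability $\sin^2(\frac\pi2[4a_j-2])$, and call the stopping index $J$. By Lemma 3(a), the $j$th decision is $C2^{-j}$-stable. So $J$ is $O(1)$-stable. We always have $a_J\ge1/2$. Since $a_j\ge1-2^{-j}o$, we also have $2^J\le8o+2$.

Given $J$, run $P$ on $R=R_J$, and write $\theta_z=2^{-J}\omega(z)$. Let $E_z$ be the event that the output is a classifier that errs on $z$. By (1),
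$$\sum_z\theta_z\mathbb EP_R(E_z)\le2\,\mathbb E\sum_{z\in R}\big(P_R(E_z)+\mathsf H^2(P_R,P_{R-z})\big)\le4K+2K'.$$
The output avoids $\bot$ with probability at least $1/4$. By Markov's inequality, with probability at least $1/8$ it is a classifier of weighted error at most $B=8(4K+2K')2^J$. Apply the weighted $B$-filter and, given $J$, condition on avoiding $\bot$. The result always has weighted error at most $2B\le CK(o+1)$. By Lemma 2, the whole procedure is $O(K)$-stable. ∎

## Appendix D. Proofs for Section 3: Bounded Dependence for Every VC Class

### D.1 Accurate selection on a small set

Fix a well-ordered class $\mathcal G$ of VC dimension $O(d)$, a set $B$ of examples, and $m\ge256$. Put $\theta=m^{-1/4}$ and $\gamma=Cd\ln m/\theta$. Suppose $|S\cap B|\le m$. Call $R\subseteq S\cap B$ *good* if $|R|\le2\theta m$ and
$$|D|\le2|D\cap R|/\theta+\gamma\tag{10}$$
for every set $D=\{z\in S\cap B:\ell(g,z)=0,\ \ell(g',z)=1\}$ with $g,g'\in\mathcal G$. By Chernoff's bound and Sauer's lemma, a $\theta$-subsample is good with probability at least $1-1/m$.

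**Lemma 7.** For finite $A\subseteq B$, let $\Psi(A)$ be a real function of $S\setminus B$. Suppose $0\le\Delta_z\Psi(A)\le1$ and, for some $M\ge1$,
$$\sum_z\big(\Delta_z\Psi(A)-\Delta_z\Psi(A')\big)^2\le M|A\triangle A'|/\theta.\tag{11}$$
There is a kernel, $O(d)$-stable whenever $|S\cap B|\le m$, that draws a good $R$ and outputs only a classifier $g\in\mathcal G$. This classifier minimizes
$$\Phi(g)=\mathrm{err}_{S\cap B}(g)+\Psi(\{z\in R:\ell(g,z)=0\})$$
over $\mathcal G$ to within $Cd^3\sqrt{Mm}$.

*Proof.* Draw a $\theta$-subsample $R$ of $S\cap B$, conditioned to be good. Call the first member of $\mathcal G$ with a given loss pattern on $R$ a *leaf*. By (10), some leaf minimizes $\Phi$ to within $\gamma$.

The $\varepsilon$-net theorem (Haussler and Welzl, 1987) gives nested sets $N_j\subseteq R$, of size $O(dj2^j)$, such that classifiers agreeing on $N_j$ differ on at most $2^{-j}|R|$ examples of $R$. Fix these as functions of $R$. Their patterns arrange the leaves in a tree of depth $\lceil\log_2m\rceil+1$. There are at most $e^{q_j/2}$ nodes at depth $j$, where $q_j=Cd^2j$.

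Score each node by the soft maximum of $-\Phi$ over its leaves, with $q_0=Cd\ln m$ and $w_0=100q_0$. Descend from the root, choosing the node at depth $j$ by soft selection with exponent $q_j$ and window
$$w_j=200j^2q_j\sigma_j,\qquad\sigma_j^2=12Mm2^{-j}+2\gamma.$$
The total loss in $\Phi$ is at most $\gamma+\sum_j(w_j+w_0)\le Cd^3\sqrt{Mm}$.

Fix a good $R$. At a node of depth $j-1$, subtract the score of one reference leaf from all leaf scores. This does not change the selection. By (10) and (11), the centered scores have sensitivity $\sigma_j$, and each deletion changes them by at most $1$. Lemma 4 gives the children's scores sensitivity $2\sigma_j$. Applied again, it shows that the choice is $(1/(30j^2))^2$-stable. So the descent, for fixed good $R$, is $1$-stable.

This handles deletions outside $B$, which leave the law of $R$ unchanged. For the at most $m$ deletions inside $B$, pass from $S$ to $S-z$ in four steps.

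1. Remove the conditioning on goodness. This costs at most $2/m$ in $\mathsf H^2$ for each $z$.
2. Condition on $z\notin R$. Every leaf is the first classifier with its pattern on $S\cap B$, so there are at most $(m+1)^{O(d)}$ outputs. By Lemma 3(b), the total cost is $O(d)$.
3. Replace the scores by those on $S-z$. By convexity, good sets $R$ contribute $O(1)$ in total. Bad sets have probability at most $1/m$ and also contribute $O(1)$.
4. Condition on goodness for $S-z$. This costs at most $2/m$ for each $z$.

The triangle inequality completes the proof. ∎

A suitable $m$ can itself be chosen stably. For $N=|S\cap B|$ and $\upsilon$ uniform on $[0,1]$, take
$$m=256\cdot2^{\lceil\log_2(N+1)+\upsilon\rceil}.\tag{12}$$
Then $N\le m\le1024(N+1)$. Each of the $N$ relevant deletions changes $m$ with probability at most $2/N$, so this step is $4$-stable.

### D.2 Proof of Theorem 1

Let $K_1$ be the constant of Theorem 5 for the classes of dimension $O(d)$ used below. Put $L=Cd^3K_1$, with $C$ sufficiently large.

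**Step 1: a preliminary classifier.** Theorem 5 gives $F$ with $\mathrm{err}_S(F)\le K_1(\mathrm{OPT}+1)$. Let $B$ be the set of all examples on which $F$ errs. Choose $m$ by (12), so that $m\le CK_1(\mathrm{OPT}+1)$.

**Step 2: deciding which mistakes to correct.** Let $w_z=3\upsilon_z^2$, with the $\upsilon_z$ independent and uniform on $[0,1]$. Then $\mathbb Ew_z=1$. With $\theta=m^{-1/4}$, define
$$\Psi(A)=\mathbb E_w\min_\rho\Big\{\frac{80L}\theta\sum_{z\in A}\ell(\rho,z)+\sum_{z\in S\setminus B}w_z\,\ell(\rho,z)^2\Big\},$$
where $\rho$ ranges over mixtures of $\mathcal H\cup\{F\}$.

We check the hypotheses of Lemma 7. Let $p_z$ and $p'_z$ be the optimal losses for $A$ and $A'$, as functions of $w$. For $z\in S\setminus B$ they are unique when the weights are positive. The derivative of the minimum with respect to $w_z$ is $p_z^2$, and deleting $z$ sets $w_z=0$. Hence
$$\Delta_z\Psi(A)=\mathbb E\int_0^{w_z}p_z(s)^2\,ds\in[0,1],$$
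where $p_z(s)$ is evaluated with the $z$th weight equal to $s$. Adding the strong-convexity inequalities of the two objectives gives
$$\sum_{z\in S\setminus B}w_z(p_z-p_z')^2\le40L|A\triangle A'|/\theta.$$
Substituting $s=3\upsilon^2$ and using Cauchy–Schwarz,
$$\big(\Delta_z\Psi(A)-\Delta_z\Psi(A')\big)^2\le4\Big(\mathbb E\int_0^3|p_z(s)-p_z'(s)|\,ds\Big)^2\le48\,\mathbb Ew_z(p_z-p_z')^2.$$
So (11) holds with $M=1920L$.

Apply Lemma 7 to $\mathcal H\cup\{F\}$, obtaining $h$. An optimal hypothesis $h^*$ has $\Phi(h^*)\le\mathrm{OPT}$, as is seen by taking $\rho$ to be the point mass at $h^*$. Therefore $\Phi(h)\le\mathrm{OPT}+Cd^3\sqrt{Lm}$.

Put $T=\{z\in B:\ell(h,z)=0\}$, and write
$$a(g)=\mathrm{err}_{S\cap T}(g),\qquad b(g)=\mathrm{err}_{S\setminus B}(g).$$
Let $\mathcal G$ consist of the classifiers that differ from $F$ exactly where all of $g_1,\dots,g_{40}\in\mathcal H\cup\{F\}$ do. This class contains $F$ and has VC dimension $O(d)$. Let $g^*$ minimize $La+b$ over $\mathcal G$. We claim that
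$$\mathrm{err}_{S\cap B}(h)+La(g^*)+b(g^*)\le\mathrm{OPT}+Cd^3L\sqrt m,\qquad b(g^*)\le Lm.\tag{13}$$
The second bound follows by comparison with $F$.

For the first, average over $w$ the optimal mixtures for $A=R\cap T$. The resulting mixture has losses $\bar p_z=\mathbb Ep_z$. For $z\in S\setminus B$,
$$\mathbb Ew_zp_z^2\ge\max\{1-6(1-\bar p_z),\ \bar p_z^5/32\}\ge\bar p_z^{40}.$$
The first lower bound uses $w_z\le3$. The second uses $\Pr(p_z\ge\bar p_z/2)\ge\bar p_z/2$, and the fact that $\mathbb E[w_z;E]\ge\Pr(E)^3$ for every event $E$. For the last inequality, use the second term when $\bar p_z\le0.9$, and the first term and convexity when $\bar p_z\ge0.9$.

Form $g\in\mathcal G$ from $40$ independent draws of the averaged mixture. It errs on $z\notin B$ with probability $\bar p_z^{40}$, and on $z\in T$ with probability at most $40\bar p_z$. By (10),
$$\mathbb E[La(g)+b(g)]\le\Psi(R\cap T)+40L\gamma,$$
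which proves (13).

**Step 3: enclosing these mistakes in a region.** Apply Theorem 5 to $\mathcal G$, with weights $1$ on $T$, $0$ on $B\setminus T$, and $m^{-1/2}$ outside $B$. It returns $G$ with
$$X:=a(G)+b(G)/\sqrt m\le K_1\big(a(g^*)+L\sqrt m+1\big).$$
Let $Q$ be the region where $G\ne F$. It contains at most $m+b(G)\le(\sqrt m+X)^2$ examples of $S$.

**Step 4: learning on the region.** Choose a size bound for $Q$ by (12). Apply Lemma 7 to $\mathcal G$ on $Q$, with $\Psi=0$. Let $W_0$ use the resulting classifier on $Q$ and $F$ elsewhere.

The classifier that uses $g^*$ on $Q$ and $F$ elsewhere makes at most $\mathrm{err}_{S\cap B}(h)$ mistakes on $B\setminus T$, at most $a(g^*)+a(G)$ on $T$, and at most $b(g^*)$ outside $B$. Therefore
$$\mathrm{err}_S(W_0)\le\mathrm{err}_{S\cap B}(h)+a(g^*)+b(g^*)+Cd^3(\sqrt m+X).$$
After substituting the bound on $X$, the coefficient of $a(g^*)$ is at most $L$. By (13), with probability one,
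$$\mathrm{err}_S(W_0)\le\mathrm{OPT}+f_0\sqrt{\mathrm{OPT}+1}$$
for an integer $f_0=2^{O(d\log d)}$.

**Step 5: interpolation.** Take the $f_0$ misclassified examples with the smallest indices, or all of them if there are fewer. Correct the prediction at the instance of each, unless $S$ contains that instance with the opposite label. This never adds a mistake, and it removes all mistakes when $\mathrm{OPT}=0$. When $\mathrm{OPT}\ge1$, use $\sqrt{\mathrm{OPT}+1}\le\sqrt{2\,\mathrm{OPT}}$.

A deletion affects this step only if it removes one of those examples, or the only oppositely labeled copy of one. So the step is $4f_0$-stable. Lemma 2(a) shows that the whole learner is $2^{O(d\log d)}$-stable, and Lemma 1 gives the CMI bound. ∎

### D.3 Proof of Theorem 2

Let $P$ be the learner of Theorem 1, and let $R$ be a $\theta$-subsample of $S$, with $\theta=1/(2\alpha)$. Define
$$a_g(S)=\mathbb E\sqrt{P_R(g)},\qquad Z(S)=\sum_ga_g(S)^2.$$
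The new learner outputs $g$ with probability $a_g(S)^2/Z(S)$.

**Step 1: the normalizer.** Let $O\sim P_R$, with marginal law $\bar P$. Jensen's inequality gives $a_g^2\ge\bar P(g)\exp(-\mathrm{KL}(P_{R\mid O=g}\,\|\,\mathrm{Law}(R)))$. A second application gives $Z\ge e^{-I(O;R)}$. By independence and (2),
$$I(O;R)\le2\sum_z\mathbb E\mathsf H^2(P_{R+z},P_{R-z})=\frac2\theta\,\mathbb E\sum_{z\in R}\mathsf H^2(P_R,P_{R-z})\le4\alpha f.$$
Hence $Z(S)\ge e^{-4\alpha f}$ for every $S$.

**Step 2: the dependence term.** Given the supersample, $R$ is obtained from $U$ by independent erasures. Consider one coordinate, and a function $\psi$ equal to $a$ on an erasure and to $b\pm c$ otherwise. Bonami's two-point inequality states that $\|x\pm y\|_q^2\le x^2+(q-1)y^2$ for $q\ge2$. It gives
$$\|\mathbb E[\psi\mid U]\|_{2\alpha}^2\le((1-\theta)a+\theta b)^2+(2\alpha-1)\theta^2c^2\le\|\psi\|_2^2.$$
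This inequality tensorizes by Minkowski's inequality. Apply it to $\psi(R)=\sqrt{P_R(g)}$ and sum over $g$, obtaining $\sum_g\|a_g^2\|_{\alpha,U}\le1$. Therefore
$$V_\alpha(U;W\mid\tilde S)\le1+\sum_g\|a_g^2/Z\|_{\alpha,U}\le1+e^{4\alpha f}.$$

**Step 3: accuracy.** Let $h^*$ be optimal on $S$, and suppose $\mathrm{err}_S(g)=\mathrm{OPT}+t$ with $\theta t\ge2f\sqrt{\mathrm{OPT}}$ and $t>0$. If $P_R(g)>0$, Theorem 1 gives $\mathrm{err}_R(g)-\mathrm{err}_R(h^*)\le f\sqrt{\mathrm{OPT}}$. The left side has mean $\theta t$ and is a sum of at most $t+2\,\mathrm{OPT}$ independent terms of range $1$. Hoeffding's inequality and Cauchy–Schwarz give
$$a_g^2\le\bar P(g)\exp\Big(-\frac{\theta^2t^2}{2t+4\,\mathrm{OPT}}\Big).$$
The exponential factor decreases in $t$. So, for these $t$,
$$\Pr\big(\mathrm{err}_S(W)\ge\mathrm{OPT}+t\big)\le\exp\Big(4\alpha f-\frac{\theta^2t^2}{2t+4\,\mathrm{OPT}}\Big).$$
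Integrating this tail gives $\mathbb E\,\mathrm{err}_S(W)\le\mathrm{OPT}+C\alpha^3f\sqrt{\mathrm{OPT}+1}$. ∎
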